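# Step-Resolved Recoverability in Quantum Diffusion: The Optimal Converse for Depolarizing Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Jin, Wang and Qian calibrate a depolarizing diffusion step by the Holevo information $\Delta$ that it erases. Their recoverability theorem bounds $\Delta$ by a continuity modulus of the optimal recovery error $\varepsilon^\star$. We replace this converse by the optimal one. For an ensemble of $m$ states and a step from retention $a$ to retention $b$, we prove
$$\Delta\le s\,f_m(\varepsilon^\star/s),\qquad s=\frac{a-b}{1-b},$$
where $f_m$ is the Fano function. The bound holds for noncommuting states in every dimension, and no smaller function of $(m,s,\varepsilon^\star)$ is valid. It improves by at least $\varepsilon^\star\log(1/s)$ on what follows from the recent sharp continuity theorem for conditional entropy. We also prove a converse that is linear in $\varepsilon^\star$ and independent of $m$. Finally, we determine the largest information loss compatible with a given recovery error, up to an absolute constant, for every step, dimension and ensemble size.

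## 1 Introduction

A quantum diffusion model corrupts an ensemble of states in small steps and learns to undo each of them. Qian et al. (2026) measure a step by its loss of classical–quantum information,
$$\Delta=I(X{:}Q_{t-1})-I(X{:}Q_t).$$
They compare it with $\varepsilon^\star$, the least mean trace-distance error of a recovery channel that does not see the label $X$. Their two-sided theorem (Theorem 3 there) reads
$$\Delta\le\Omega_{d,m}(\varepsilon^\star),\qquad \varepsilon^\star\le\sqrt{1-e^{-\Delta}},\tag{1}$$
where $\Omega_{d,m}$ is a continuity modulus for ensembles of $m$ states in dimension $d$. The first inequality is the converse. It certifies that erased information forces recovery error.

This converse ignores the size and position of the step, and it deteriorates as the grid is refined. With $T$ equal-information steps it certifies an error of order only $1/(T\log T)$. A better continuity modulus cannot remove the logarithm, because the optimal modulus also behaves like $\varepsilon\log(1/\varepsilon)$. How much information can a *given* depolarizing step erase while remaining recoverable with error $\varepsilon$?

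The relevant parameter is the fraction $s$ of the accumulated noise that the step itself contributes. We show that Fano's inequality holds when both information and error are measured in units of $s$, and that this is exactly optimal.

Our contributions are:

- **An exact step-resolved converse.** We prove $\Delta\le s f_m(\varepsilon^\star/s)$ for all quantum ensembles, and we show that it is best possible at every value of $m$, $s$ and the error (Theorem 1).
- **A linear converse for arbitrarily many labels.** Away from the noiseless endpoint, $\Delta/\varepsilon^\star$ is bounded by the logarithm of a signal-to-noise ratio, plus an absolute constant (Theorem 3).
- **The optimal modulus of every step.** Explicit ensembles match the upper bounds up to an absolute factor, simultaneously in all parameters. For $s\le7/8$ they also match the leading coefficient (Theorem 5).

## 2 Related work

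The second inequality in (1) comes from universal recovery (Buscemi et al., 2016; Junge et al., 2018). The first combines data processing with entropy continuity, notably the bounds of Shirokov (2017). The best continuity result for this purpose that we know is due to Berta et al. (2026), who extended the sharp classical bound of Alhejji and Smith (2020) to quantum conditional entropy. Applied to cq states, their Proposition 2.1 immediately gives
$$\Delta\le f_m(\varepsilon^\star).\tag{2}$$
We take (2) as the benchmark. It is the case $s=1$ of our main theorem. Our auxiliary Proposition 4 is a direct adaptation of their comparison-state argument.

Bounding recovery error from below by a difference of Bayes risks is the easy direction of the randomization criterion for statistical experiments (Jenčová, 2016). Qian et al. use it to solve the orthogonal ensemble. They also give a lower bound in terms of pairwise trace distances, which is linear in the step length but does not involve $\Delta$. Our main task is to construct decision problems whose Bayes risk tracks the *derivative* of the information curve.

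For this we use the operator layer cake theorem of Cheng and Liu (2025) and the related formula of Frenkel (2023); see also Liu et al. (2025). Berta et al. (2025) earlier derived continuity bounds by splitting Frenkel's integral into ranges, and the proof of Theorem 3 uses that device. The integral pretty-good measurement in Appendix B.2 was studied by Beigi and Tomamichel (2024) and by Cheng and Liu.

## 3 Step-resolved information loss and reverse recoverability

Let $\{p_x,\rho_x\}_{x=1}^m$ be an ensemble on $\mathbb C^d$, with $m,d\ge2$ and $p_x>0$. Logarithms are natural, and $D(A\|B)=\operatorname{Tr}A(\log A-\log B)$. The depolarizing path and its Holevo information are
$$\rho_x(\lambda)=\lambda\rho_x+(1-\lambda)\frac{\mathbb I}{d},\qquad \sigma(\lambda)=\sum_xp_x\rho_x(\lambda),\qquad \chi(\lambda)=\sum_xp_xD\big(\rho_x(\lambda)\|\sigma(\lambda)\big).$$
Fix a step from $a=\lambda_{t-1}$ to $b=\lambda_t$, with $0\le b<a\le1$, and put
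$$\Delta=\chi(a)-\chi(b),\qquad \varepsilon^\star=\min_{\mathcal R\in\mathrm{CPTP}}\sum_xp_x\,\tfrac12\big\|\rho_x(a)-\mathcal R(\rho_x(b))\big\|_1 .$$
The *relative size* of the step is $s=(a-b)/(1-b)\in(0,1]$. It satisfies
$$\rho_x(a)=(1-s)\rho_x(b)+s\rho_x,\qquad 1-a=(1-s)(1-b),\qquad s\le a.\tag{3}$$
For example, step $t$ of a linear schedule has $s=1/t$. With $h_2$ the binary entropy, the Fano function is
$$f_k(r)=\begin{cases}h_2(r)+r\log(k-1),&0\le r\le1-1/k,\\ \log k,&r>1-1/k.\end{cases}$$

**Theorem 1 (Rescaled Fano converse).** *For every ensemble of $m$ states, in any dimension, and every depolarizing step,*
$$\Delta\le s\,f_m\!\left(\frac{\varepsilon^\star}{s}\right).\tag{4}$$
*The bound is optimal. For all $m\ge2$, $s\in(0,1]$ and $\varepsilon>0$, the supremum of $\Delta$ over $m$-state ensembles and steps of relative size $s$ with $\varepsilon^\star\le\varepsilon$ equals $s f_m(\varepsilon/s)$.*

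To compare (4) with (2), consider the channel that prepares the likeliest $\rho_x$ with probability $s$ and otherwise does nothing. By (3), it shows that $\varepsilon^\star/s\le1-1/m$. On $(0,1-1/m]$ the function $f_m(r)/r+\log r$ is decreasing. Hence
$$s f_m(\varepsilon^\star/s)\le f_m(\varepsilon^\star)-\varepsilon^\star\log(1/s).$$
When $\varepsilon^\star$ is proportional to $s$, the ratio of the two bounds grows like $\log(1/s)$.

The proof, in Appendix B, compares the conditional entropy $H(\lambda)=H(X|Q)$ with the Bayes risk $B(\lambda)$ of a bounded loss. The loss is chosen so that $(H-B)/(1-\lambda)$ is nondecreasing. For commuting states, logarithmic loss with a floor on the predicted probabilities has this property. For noncommuting states we use two constructions, depending on the range of the loss. Both rely on the noise state being maximally mixed.

The theorem makes information loss and recovery error proportional.

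**Corollary 2 (Linear calibration).** *Suppose $a<1$ and $\chi(a)>0$. Put $y=(1-a)\chi(a)/a$, and let $f_m^{-1}$ be the inverse of $f_m$ on $[0,1-1/m]$. Then for every $b<a$,*
$$\frac{f_m^{-1}(y)}{y}\,\Delta\;\le\;\varepsilon^\star\;\le\;\frac{a}{\chi(a)}\,\Delta .$$

The upper bound is elementary, and the lower bound comes from (4). Both constants are determined by $m$ and one point of the information curve. On an equal-information grid they pin the error at a fixed interior noise level to order $1/T$. The bracket (1) places it only between orders $1/(T\log T)$ and $T^{-1/2}$.

## 4 Beyond the number of labels: dimension and the full modulus

Theorem 1 is weak when there are many more labels than dimensions. In that regime the relevant quantity is
$$\Lambda=1+\frac{da}{1-a},$$
the condition number of a pure state depolarized to retention $a$. We set $\Lambda=\infty$ when $a=1$.

**Theorem 3 (Label-free linear converse).** *If $a<1$, every ensemble on $\mathbb C^d$ satisfies*
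$$\Delta\le\varepsilon^\star\min\{2\log\Lambda,\ \log\Lambda+5\}.$$

Near $a=1$ we supplement this with a dimensional analogue of (2).

**Proposition 4 (Dimensional Fano bound).** *Every ensemble on $\mathbb C^d$ and every step satisfy $\Delta\le f_d(\varepsilon^\star)$.*

With $k=\min\{d,m\}$, the modulus in (1) is
$$\Omega_{d,m}(r)=\min\{2f_d(r),\ r\log k+g(r),\ \log k\},\qquad g(r)=(1+r)\log(1+r)-r\log r.$$
Since $h_2\le g$, we have $f_k\le\Omega_{d,m}$. Theorem 1 and Proposition 4 therefore imply the converse in (1).

These bounds account for every regime. Fix $d,m,a,b$, and let $\Omega^\star(\varepsilon)$ be the supremum of $\Delta$ over ensembles of at most $m$ states on $\mathbb C^d$ with $\varepsilon^\star\le\varepsilon$. The identity channel gives $\varepsilon^\star\le a-b$, so only errors up to that scale matter.

**Theorem 5 (Optimal modulus of a depolarizing step).** *Let $d,m\ge2$, $0\le b<a\le1$ and $0<\varepsilon\le(a-b)/4$. Put*
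$$K=\min\left\{\Lambda,\ \frac d\varepsilon,\ \frac{ms}{\varepsilon}\right\}.$$
*Then*
$$\tfrac1{42}\,\varepsilon\log K\le\Omega^\star(\varepsilon)\le2\,\varepsilon\log K.\tag{5}$$
*If $s\le7/8$, then moreover*
$$\varepsilon(\log K-4)\le\Omega^\star(\varepsilon)\le\varepsilon(\log K+5).\tag{6}$$

The condition $s\le7/8$ holds at every step of a linear schedule except the first. For such steps, (6) gives the largest information loss per unit of recovery error to within five nats.

## 5 Discussion and conclusion

A continuity argument treats the recovered ensemble as an arbitrary perturbation of the target. It does not use the fact that the target is a mixture of the noisy ensemble with a fraction $s$ of the clean one. Using this fact rescales Fano's inequality by exactly $s$, and at fixed dimension it leads to a converse with the correct linear coefficient. The ensembles that establish optimality all commute. Thus, at given $m$, $s$ and recovery error, noncommutativity does not increase the worst-case information loss.

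## A Identities for the Fano function and the operator logarithm

This section collects the tools shared by the proofs.

### A.1 Two elementary facts

If $E$ is Hermitian and traceless, and $G$ is Hermitian with spectrum in an interval of length $w$, then
$$|\operatorname{Tr}EG|\le \tfrac w2\|E\|_1.\tag{7}$$
The Fano function is the envelope of its tangent lines:
$$f_k(r)=\inf_{L\ge0}\big[Lr+\log\big(1+(k-1)e^{-L}\big)\big].\tag{8}$$
Indeed, the bracket is convex in $L$. For $0<r<1-1/k$ its minimum is at $(k-1)e^{-L}=r/(1-r)$. For larger $r$ it is at $L=0$, and for $r=0$ the infimum is $0$.

### A.2 Layer cake formulas

For $\nu>0$, the derivative of the logarithm at $\nu$ is
$$\Gamma_\nu(Y)=\int_0^\infty(\nu+v)^{-1}Y(\nu+v)^{-1}\,dv .$$
This map is positive and self-adjoint for the trace pairing. It satisfies $\Gamma_\nu(\nu)=\mathbb I$ and $\Gamma_\nu(\mathbb I)=\nu^{-1}$.

For $A>0$, let $\Pi(u)=\{A>u\nu\}$ be the projection onto the positive spectral subspace of $A-u\nu$. The operator layer cake theorem (Cheng and Liu, 2025, Theorem B.1) states that
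$$\Gamma_\nu(A)=\int_0^\infty\Pi(u)\,du .\tag{9}$$
We need two known consequences. For every $\theta>0$,
$$\log A-\log\nu=(\log\theta)\,\mathbb I+\int_\theta^\infty\Pi(u)\frac{du}u-\int_0^\theta(\mathbb I-\Pi(u))\frac{du}u,\tag{10}$$
$$D(A\|\nu)=(1+\log\theta)\operatorname{Tr}A-\theta\operatorname{Tr}\nu+\int_\theta^\infty\operatorname{Tr}(A-u\nu)_+\frac{du}u+\int_0^\theta\operatorname{Tr}(u\nu-A)_+\frac{du}u.\tag{11}$$
The second is Frenkel's formula.

For completeness, we derive both. Differentiating $\log\frac{A+v\nu}{1+v}$ in $v$ gives
$$\log A-\log\nu=\int_0^\infty\Big[\frac{\mathbb I}{1+v}-\Gamma_{A+v\nu}(\nu)\Big]dv .$$
Substituting $1/(u+v)$ for the variable in (9) gives $\Gamma_{A+v\nu}(\nu)=\int_0^\infty(\mathbb I-\Pi(u))(u+v)^{-2}du$. Also $(1+v)^{-1}=\int_1^\infty(u+v)^{-2}du$. Integrating over $v$ proves (10) at $\theta=1$, and the right side of (10) does not depend on $\theta$. For (11), take the trace of (10) against $A$ and subtract the identity $\operatorname{Tr}A=\int_0^\infty\operatorname{Tr}\nu\Pi(u)\,du$, which follows from (9).

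### A.3 A shifted entropy inequality

**Lemma 6.** *For $\sigma,\nu>0$ and $c\ge0$,*
$$\operatorname{Tr}\big[(\sigma-c\,\mathbb I)\big(\log\sigma-\log\nu-\log\Gamma_\nu(\sigma)\big)\big]\ge0 .$$

*Proof.* Put $W=\Gamma_\nu(\sigma)>0$ and $G=\log\sigma-\log\nu-\log W$. As in the variational formula of Petz (1988), the Klein and Golden–Thompson inequalities give
$$\operatorname{Tr}\sigma G\ge\operatorname{Tr}\sigma-\operatorname{Tr}e^{\log\nu+\log W}\ge\operatorname{Tr}\sigma-\operatorname{Tr}\nu W=0 .$$

In an eigenbasis of $\nu$, the matrix $W$ is the entrywise product $\sigma\circ S$, where $S_{ij}=\int_0^\infty(\nu_i+v)^{-1}(\nu_j+v)^{-1}dv$. The matrix $S$ is positive semidefinite, with $S_{ii}=1/\nu_i$. Oppenheim's inequality (1930) states that $\det(\sigma\circ S)\ge\det\sigma\prod_iS_{ii}$ for positive semidefinite $\sigma$ and $S$. Hence $\det W\ge\det\sigma/\det\nu$, which says that $\operatorname{Tr}G\le0$. Therefore $\operatorname{Tr}\sigma G-c\operatorname{Tr}G\ge0$. $\square$

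## B Proofs for the rescaled Fano converse

Fix $L\ge0$, and put $\theta=e^{-L}$ and $Z=1+(m-1)\theta$. By (8), inequality (4) follows once we prove, for every such $L$, that
$$\Delta\le L\varepsilon^\star+s\log Z.\tag{12}$$
Write $C_x=p_x\rho_x$, $\bar\rho=\sum_xC_x$ and $A_x(\lambda)=p_x\rho_x(\lambda)$. The conditional entropy of the label is
$$H(\lambda)=-\sum_xD\big(A_x(\lambda)\|\sigma(\lambda)\big)=-\sum_xp_x\log p_x-\chi(\lambda),$$
so that $\Delta=H(b)-H(a)$.

### B.1 Comparison with a Bayes risk

A *loss class* is a nonempty set $\mathcal C$ of tuples $(\ell_x)_x$ with $0\le\ell_x\le L\,\mathbb I$ that is closed under $(\ell_x)_x\mapsto(\mathcal R^\dagger(\ell_x))_x$ for every channel $\mathcal R$ on $\mathbb C^d$. Its Bayes risk is
$$B(\lambda)=\inf_{\ell\in\mathcal C}\sum_x\operatorname{Tr}A_x(\lambda)\ell_x .$$

**Lemma 7.** *Suppose a loss class has the following two properties at every $\lambda\in(0,1)$.*

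*(i) $H(\lambda)\le B(\lambda)+\log Z$.*

*(ii) Some $\ell\in\mathcal C$ attains $B(\lambda)$ and satisfies*
$$\sum_x\operatorname{Tr}C_x\ell_x\le\sum_x\operatorname{Tr}C_x\big(\log\sigma(\lambda)-\log A_x(\lambda)\big).\tag{13}$$

*Then (12) holds.*

*Proof.* Let $\mathcal R$ be an optimal recovery channel. For $\ell\in\mathcal C$, closure of the class and (7) give
$$B(b)\le\sum_xp_x\operatorname{Tr}\mathcal R(\rho_x(b))\ell_x\le\sum_x\operatorname{Tr}A_x(a)\ell_x+L\varepsilon^\star .$$
Thus $B(b)-B(a)\le L\varepsilon^\star$.

The function $B$ is an infimum of affine functions with bounded slopes, so it is Lipschitz on $[0,1]$. Note that $A_x(\lambda)+(1-\lambda)A_x'(\lambda)=C_x$. Where $B$ is differentiable, the affine function defined by a minimizer is tangent to it. There the left side of (13) equals $B+(1-\lambda)B'$.

The traces of $A_x(\lambda)$ and $\sigma(\lambda)$ are constant, so $H'=\sum_x\operatorname{Tr}A_x'(\log\sigma-\log A_x)$ on $(0,1)$. The right side of (13) therefore equals $H+(1-\lambda)H'$.

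Put $\Psi=H-B$. Then (13) says that $\Psi+(1-\lambda)\Psi'\ge0$ almost everywhere. Hence the locally Lipschitz function $\Psi(\lambda)/(1-\lambda)$ is nondecreasing on $(0,1)$. By (3),
$$\Psi(a)\ge(1-s)\Psi(b).$$
This inequality and (i) extend to $b=0$ and $a=1$ by continuity. Finally,
$$\Delta=B(b)-B(a)+\Psi(b)-\Psi(a)\le L\varepsilon^\star+s\Psi(b)\le L\varepsilon^\star+s\log Z.\qquad\square$$

It remains to construct the loss classes. In the next two subsections $\lambda\in(0,1)$ is fixed, and we write
$$A_x=\lambda C_x+(1-\lambda)p_x\frac{\mathbb I}d>0,\qquad \sigma=\lambda\bar\rho+(1-\lambda)\frac{\mathbb I}d>0 .$$

### B.2 The case $L\le1/2$: minimum-error measurements

Let $\mathcal C$ consist of the tuples $\ell_x=L(\mathbb I-M_x)$, where $(M_x)$ is a POVM. This is a loss class, and $B=LP_e$, where $P_e$ is the least probability of guessing the label incorrectly. Holevo's bound, the classical Fano inequality and (8) give $H\le f_m(P_e)\le LP_e+\log Z$. This is (i).

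For (ii), let $(M_x)$ be an optimal POVM for $(A_x)$. Define
$$N=\frac{1-\lambda}d\,\sigma^{-1},\qquad \widetilde M_x=N^{1/2}M_xN^{1/2},\qquad \pi_x=\Gamma_\sigma(A_x)=\lambda\Gamma_\sigma(C_x)+p_xN .$$
Both $(\pi_x)$ and $M'_x=\lambda\Gamma_\sigma(C_x)+\widetilde M_x$ are POVMs, since each family sums to $\Gamma_\sigma(\sigma)=\mathbb I$.

The operator $N$ commutes with $\bar\rho$, and $\mathbb I-N=\lambda\bar\rho\sigma^{-1}$. Also $\operatorname{Tr}\Gamma_\sigma(C_x)=\operatorname{Tr}C_x\sigma^{-1}$. Consequently
$$\frac{1-\lambda}d\operatorname{Tr}(M_x-M'_x)=\lambda\operatorname{Tr}\bar\rho\widetilde M_x-\lambda\operatorname{Tr}C_xN .$$
Optimality gives $\sum_x\operatorname{Tr}A_x(M_x-M'_x)\ge0$. Substituting the last identity and dividing by $\lambda$, we get
$$0\le\sum_x\operatorname{Tr}C_x\Big(M_x-\pi_x+\sum_yp_y\widetilde M_y-\widetilde M_x\Big).$$
Since $0\le\widetilde M_y\le N$ and $p_yN\le\pi_y$,
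$$\sum_yp_y\widetilde M_y-\widetilde M_x\le\sum_{y\ne x}p_yN\le\mathbb I-\pi_x .$$
It follows that
$$\sum_x\operatorname{Tr}C_x(\mathbb I-M_x)\le2\sum_x\operatorname{Tr}C_x(\mathbb I-\pi_x).$$
Operator concavity of the logarithm gives $\log A_x-\log\sigma\le\Gamma_\sigma(A_x-\sigma)=\pi_x-\mathbb I$. Because $2L\le1$, inequality (13) follows.

### B.3 The case $L>1/2$: truncated logarithmic losses

**The class.** Call measurable functions $P_x(u)$, defined for $u\ge\theta$, *admissible* if
$$0\le P_x(u)\le\mathbb I,\qquad \sum_x\int_\theta^\infty P_x(u)\,du=(1-\theta)\mathbb I .$$
Let $\mathcal C$ consist of the corresponding tuples
$$\ell_x=L\,\mathbb I-\int_\theta^\infty P_x(u)\frac{du}u .$$
Unital positive maps preserve admissibility. The expectation of $P_x(u)$ in a unit vector is a function of $u$ with values in $[0,1]$ and integral at most $1-\theta$. Since $1/u$ is decreasing, its integral against $du/u$ is at most $\int_\theta^1du/u=L$. Thus $0\le\ell_x\le L\,\mathbb I$, and $\mathcal C$ is a loss class.

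**Property (i).** For $\nu>0$ define
$$F(\nu)=\sum_x\int_\theta^\infty\operatorname{Tr}(A_x-u\nu)_+\frac{du}u+(1-\theta)\operatorname{Tr}\nu .$$
Every admissible family satisfies
$$L-\sum_x\operatorname{Tr}A_x\ell_x=\sum_x\int_\theta^\infty\operatorname{Tr}\big[(A_x-u\nu)P_x(u)\big]\frac{du}u+(1-\theta)\operatorname{Tr}\nu\le F(\nu).\tag{14}$$
Dropping the last integral in (11), which is nonnegative, gives
$$F(\nu)\le\sum_xD(A_x\|\nu)+L-1+Z\operatorname{Tr}\nu .$$
At $\nu=\sigma/Z$ the right side is $L+\log Z-H$. By (14), $B\ge H-\log Z$.

**The minimizer.** The function $F$ is continuous on the positive definite cone and tends to infinity with $\operatorname{Tr}\nu$. It also tends to infinity as the least eigenvalue of $\nu$ tends to zero, because
$$\operatorname{Tr}(A_x-u\nu)_+\ge\lambda_{\min}(A_x)-u\lambda_{\min}(\nu).$$
So $F$ has a minimizer $\nu>0$. Fix it, and put $\Pi_x(u)=\{A_x>u\nu\}$.

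For all but finitely many $u$, the matrix $A_x-u\nu$ is invertible. At such $u$, the derivative of $\operatorname{Tr}(A_x-u\nu)_+$ with respect to $\nu$ in a Hermitian direction $Y$ is $-u\operatorname{Tr}\Pi_x(u)Y$. For small increments, the difference quotients are bounded by $u\|Y\|_1$ and vanish outside a fixed bounded range of $u$. By dominated convergence, stationarity of $F$ reads
$$\sum_x\int_\theta^\infty\Pi_x(u)\,du=(1-\theta)\mathbb I.\tag{15}$$
Thus $P_x=\Pi_x$ is admissible. It gives equality in (14), so the corresponding $\ell$ attains $B$.

**Property (ii).** Put
$$J_x=\int_0^\theta(\mathbb I-\Pi_x(u))\frac{du}u,\qquad Y_x=\frac1\theta\int_0^\theta(\mathbb I-\Pi_x(u))\,du .$$
Then $0\le Y_x\le\mathbb I$ and $Y_x\le J_x$. By (10), $\log A_x-\log\nu=-\ell_x-J_x$. So (13) is equivalent to
$$\operatorname{Tr}\bar\rho(\log\sigma-\log\nu)+\sum_x\operatorname{Tr}C_xJ_x\ge0.\tag{16}$$
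By (9) and (15), for each $x$,
$$\Gamma_\nu(\sigma)=(1-\theta)\mathbb I+\sum_y\int_0^\theta\Pi_y(u)\,du\ge\mathbb I-\theta Y_x .$$
Here $\theta<e^{-1/2}<1-e^{-1}$. Hence $\log(1-\theta y)\ge y\log(1-\theta)\ge-y$ for $y\in[0,1]$. Operator monotonicity of the logarithm now gives
$$\log\Gamma_\nu(\sigma)\ge\log(\mathbb I-\theta Y_x)\ge-Y_x\ge-J_x .$$
The left side of (16) is therefore at least
$$\operatorname{Tr}\bar\rho\big(\log\sigma-\log\nu-\log\Gamma_\nu(\sigma)\big).$$
Since $\lambda\bar\rho=\sigma-\frac{1-\lambda}d\mathbb I$, this is nonnegative by Lemma 6.

The two cases cover all $L\ge0$. Lemma 7 gives (12), and hence (4).

### B.4 Proof of optimality

Put $\kappa=\min\{\varepsilon/s,\,1-1/m\}$. Take the step $a=s$, $b=0$, the basis states $\rho_x=|x\rangle\langle x|$ in dimension $d>m$, and the prior
$$p=\Big(1-\kappa,\ \frac\kappa{m-1},\ \dots,\ \frac\kappa{m-1}\Big).$$
Its entropy is $f_m(\kappa)=f_m(\varepsilon/s)$. Always preparing $\rho_1(a)$ has mean error $s\kappa\le\varepsilon$.

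The states commute, so $\Delta=\chi(s)$ is the classical mutual information between the label and a basis measurement. Outcomes beyond the first $m$ are equally likely under every label, and merging them into one symbol does not change the information. As $d\to\infty$, the resulting channel with $m+1$ outputs converges to the erasure channel with erasure probability $1-s$. Hence $\Delta\to s f_m(\varepsilon/s)$. Together with (4) and the monotonicity of $f_m$, this completes the proof of Theorem 1. $\square$

### B.5 Proof of the linear-calibration corollary

By joint convexity of relative entropy, $\chi$ is convex, and $\chi(0)=0$. Hence
$$\Delta\ge\frac{a-b}{a}\chi(a)\ge sy .$$
The first inequality and $\varepsilon^\star\le a-b$ give the upper bound. By (4), $\Delta/s\le\log m$ and $\varepsilon^\star\ge s f_m^{-1}(\Delta/s)$. The function $f_m^{-1}$ is convex and vanishes at $0$, so $f_m^{-1}(r)/r$ is nondecreasing. Since $\Delta/s\ge y$, the lower bound follows. $\square$

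## C Proofs of the dimensional bounds

Assume $a<1$, fix an optimal recovery channel $\mathcal R$, and put
$$E_x=\rho_x(a)-\mathcal R(\rho_x(b)),\qquad \bar E=\sum_xp_xE_x .$$
These operators are traceless, and $\frac12\|\bar E\|_1\le\sum_xp_x\frac12\|E_x\|_1=\varepsilon^\star$. The spectra of $\rho_x(a)$ and $\sigma(a)$ lie in $[\frac{1-a}d,\Lambda\frac{1-a}d]$, so
$$\Lambda^{-1}\sigma(a)\le\rho_x(a)\le\Lambda\,\sigma(a).\tag{17}$$

### C.1 Comparison ensembles and proof of the dimensional Fano bound

This subsection follows the method of Berta et al. (2026). Let $\xi_x>0$ satisfy $\sum_xp_x\xi_x=\sigma(a)$. Suppose each $G_x=\log\xi_x-\log\sigma(a)$ has spectrum in an interval of length $w$.

Put $\omega_x=\mathcal R(\rho_x(b))$. Joint convexity gives $\sum_xp_xD(\omega_x\|\xi_x)\ge D(\sum_xp_x\omega_x\|\sigma(a))$. After rearrangement, this says that the Holevo information of $\{p_x,\omega_x\}$ is at least $\sum_xp_x\operatorname{Tr}\omega_xG_x$. By data processing, that Holevo information is at most $\chi(b)$. Using (7) to replace $\omega_x$ by $\rho_x(a)$, we obtain
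$$\Delta\le\sum_xp_xD\big(\rho_x(a)\|\xi_x\big)+w\,\varepsilon^\star.\tag{18}$$

Take first $\xi_x=\rho_x(a)$. By (17) we may take $w=2\log\Lambda$, which proves the first bound in Theorem 3.

For Proposition 4, put $k_x=\operatorname{Tr}\sigma(a)^{-1}\rho_x(a)$. Then $\rho_x(a)\le k_x\sigma(a)$ and $\sum_xp_xk_x=d$. For $0<\theta\le1$ take
$$\xi_x=\frac{(1-\theta)\rho_x(a)+\theta k_x\sigma(a)}{Z_d},\qquad Z_d=1+(d-1)\theta .$$
These operators average to $\sigma(a)$. They satisfy $Z_d\,\xi_x\ge\rho_x(a)$ and $\theta k_x\sigma(a)\le Z_d\,\xi_x\le k_x\sigma(a)$. Operator monotonicity and (18) give $\Delta\le\log Z_d+\varepsilon^\star\log(1/\theta)$. Now apply (8). The case $a=1$ follows because $\Delta$ and $\varepsilon^\star$ are continuous in $a$. $\square$

### C.2 Proof of the label-free linear converse

It remains to prove $\Delta\le\varepsilon^\star(\log\Lambda+5)$. Define
$$\delta_x(u)=\operatorname{Tr}\big(\rho_x(a)-u\sigma(a)\big)_+-\operatorname{Tr}\big(\rho_x(b)-u\sigma(b)\big)_+,$$
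$$c_x=\min\{c:\rho_x(a)\le c\,\sigma(a)\}\ge1 .$$
Channels do not increase the trace of the positive part, so $\delta_x\ge0$. Moreover $\delta_x(u)=0$ for $u\ge c_x$, and by (17) also for $u\le1/\Lambda$. Formula (11) with $\theta=1/\Lambda$ gives
$$\Delta=\sum_xp_x\int_0^\infty\delta_x(u)\frac{du}u.\tag{19}$$
We need three estimates.

**Windows.** Suppose $0\le\phi_x\le1$ and $\int_0^\infty\phi_x(u)\,du/u\le w$ for all $x$. We claim that
$$\sum_xp_x\int_0^\infty\phi_x(u)\delta_x(u)\frac{du}u\le(w+1)\varepsilon^\star.\tag{20}$$
Let $\Pi_x(u)=\{\rho_x(a)>u\sigma(a)\}$. Testing $\rho_x(b)-u\sigma(b)$ against $\mathcal R^\dagger(\Pi_x(u))$ gives $\delta_x(u)\le\operatorname{Tr}\Pi_x(u)(E_x-u\bar E)$. The left side of (20) is therefore at most $w\varepsilon^\star-\operatorname{Tr}\bar EV$, where
$$V=\sum_xp_x\int_0^\infty\phi_x(u)\Pi_x(u)\,du .$$
By (9), $0\le V\le\Gamma_{\sigma(a)}(\sigma(a))=\mathbb I$. So (7) proves (20).

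**Small thresholds.** The function $\lambda\mapsto\operatorname{Tr}(\rho_x(\lambda)-u\sigma(\lambda))_+$ is convex and takes values in $[1-u,1]$. Since $a=(1-s)b+s$,
$$\delta_x(u)\le su.\tag{21}$$

**Thresholds above one.** We claim that for $1\le u\le c_x$,
$$\delta_x(u)\ge\frac s\Lambda\min\{c_x-u,\ u-1\}.\tag{22}$$
Put $q=b/a$ and $\gamma=(1-q)(u-1)/d$. Then
$$\rho_x(b)-u\sigma(b)=q\big(\rho_x(a)-u\sigma(a)\big)-\gamma\,\mathbb I .$$
Each eigenvalue $\mu$ of $\rho_x(a)-u\sigma(a)$ thus contributes $\mu_+-(q\mu-\gamma)_+\ge\min\{\mu_+,\gamma\}\ge0$ to $\delta_x(u)$. Testing on a unit kernel vector of $c_x\sigma(a)-\rho_x(a)$ shows that the largest eigenvalue is at least $(c_x-u)(1-a)/d$. By (3), both $(1-a)/d$ and $(1-q)/d$ are at least $s(1-a)/(da)\ge s/\Lambda$. This proves (22).

**Conclusion.** Apply (20) with $\phi_x(u)=u/c_x$ on $[1,c_x]$, zero elsewhere, and $w=1$. By (22),
$$\frac s\Lambda\sum_xp_x\frac{(c_x-1)^2}{4c_x}\le2\varepsilon^\star .$$
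For $c_x>10$ we have $(c_x-1)^2/c_x\ge0.81\,c_x$. Hence
$$\frac{s}{10\Lambda}\sum_{x:\,c_x>10}p_xc_x\le\varepsilon^\star.\tag{23}$$

Now split the integral in (19) at $c_x/(10\Lambda)$. By (20), the windows $[c_x/(10\Lambda),c_x]$ contribute at most $(\log(10\Lambda)+1)\varepsilon^\star$. Below its window, $\delta_x$ vanishes if $c_x\le10$. By (21) and (23), the other labels contribute at most $\varepsilon^\star$ below their windows. Since $\log10+2<5$, Theorem 3 follows. $\square$

## D Proof of the optimal-modulus theorem

### D.1 Upper bounds

We have $\varepsilon\le\varepsilon/s\le1/4$, and $f_k(r)\le r(\log(k/r)+1)$ for $r\le1/4$. Theorem 1 and Proposition 4 give
$$\Omega^\star(\varepsilon)\le\varepsilon\big(\log\min\{d/\varepsilon,\ ms/\varepsilon\}+1\big).$$
The minimum is at least $8$, so its logarithm exceeds $1$. Together with Theorem 3, this gives the upper bounds in (5) and (6).

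### D.2 Rare pure states on a maximally mixed background

Put
$$j=\min\{m-1,d\},\qquad \eta=\frac{\varepsilon}{(a-b)(1-1/d)}\le\frac{2\varepsilon}{a-b}\le\frac12 .$$
Take $\mathbb I/d$ with probability $1-\eta$, and $j$ basis states with probability $\eta/j$ each. The identity channel has mean error exactly $\varepsilon$.

Write $\chi(\lambda)=\sum_xp_xD(\rho_x(\lambda)\|\mathbb I/d)-D(\sigma(\lambda)\|\mathbb I/d)$. Differentiation gives
$$\chi'(\lambda)=\eta\Big(1-\frac1d\Big)\log\Big(1+\frac{d\lambda}{1-\lambda}\Big)-\eta\Big(1-\frac jd\Big)\log\Big(1+\frac{d\eta\lambda}{j(1-\eta\lambda)}\Big).$$
The second term vanishes unless $j=m-1$. In either case,
$$\chi'(\lambda)\ge\frac\varepsilon{a-b}\log\frac{1+z}{1+z/w},\qquad z=\frac{d\lambda}{1-\lambda},\quad w=\frac{(m-1)(1-\eta\lambda)}{\eta(1-\lambda)}.\tag{24}$$
For $\lambda=b+v(a-b)$ with $0<v<1$, we have $z\ge v\,da/(1-b)$ and $w\ge\max\{2,\ ms/(8\varepsilon)\}$. We integrate (24) over $v$ in two ways.

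First,
$$\frac{1+z}{1+z/w}\ge\frac12\min\{1+z,w\}\ge\frac v2K_1,\qquad K_1=\min\Big\{1+\frac{da}{1-b},\ \frac{ms}{8\varepsilon}\Big\}.$$
Since $\int_0^1\log v\,dv=-1$,
$$\Omega^\star(\varepsilon)\ge\varepsilon\log\frac{K_1}{2e}.\tag{25}$$
If $s\le7/8$, then $1+da/(1-b)\ge(1-s)\Lambda\ge\Lambda/8$, so $K_1\ge K/8$. As $\log(16e)<4$, this proves the lower bound in (6).

Second, $w\ge2$ gives
$$\log\frac{1+z}{1+z/w}\ge\frac{z}{2(1+z)}\ge\frac14\min\{z,1\}\ge\frac v4\min\{da,1\}.$$
So $\Omega^\star(\varepsilon)\ge\frac\varepsilon8\min\{da,1\}$. If $da\le1$, then $a\le1/2$ and $\log K\le\log\Lambda\le2da$. In all cases, therefore,
$$\Omega^\star(\varepsilon)\ge\frac\varepsilon{16}\min\{\log K,2\}.$$
This proves the lower bound in (5) when $\log K\le21/4$.

### D.3 Long steps

For $\log K>21/4$, the lower bound in (5) follows from
$$\Omega^\star(\varepsilon)\ge\tfrac\varepsilon2(\log K-5),\tag{26}$$
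which we now prove. If $K_1\ge K/8$, then (25) suffices. Otherwise $a\ge s>7/8$ and
$$K_1=1+\frac{da}{1-b}\ge\frac{7d}{8(1-b)} .$$

In this case we use a second ensemble. Let $P$ be a projection of rank $\lfloor d/2\rfloor\ge d/3$. Take $\rho_1\propto P$ with probability $\varepsilon$, and $\rho_0\propto\mathbb I-P$ with probability $1-\varepsilon$. Always preparing $\rho_0(a)$ has mean error at most $\varepsilon$. By data processing for the label $0$,
$$\Delta\ge\varepsilon\big[D(\rho_1(a)\|\sigma(a))-D(\rho_1(b)\|\sigma(b))\big].$$
Since $\rho_1(b)\le3\,\mathbb I/d$ and $\sigma(b)\ge(1-b)\mathbb I/d$, the second divergence is at most $\log\frac3{1-b}$.

Put $\zeta=\varepsilon+1-a<1$. The projection $P$ has probability at least $a$ under $\rho_1(a)$ and at most $\zeta$ under $\sigma(a)$. Measuring it shows that the first divergence is at least
$$a\log(1/\zeta)-\log2\ge\log(1/\zeta)-\log2-1/e,$$
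where we used $(1-a)\log(1/\zeta)\le\zeta\log(1/\zeta)\le1/e$. Hence
$$\Omega^\star(\varepsilon)\ge\varepsilon\Big(\log\frac{1-b}{6\zeta}-\frac1e\Big).$$
Finally, $\Lambda\le d/(1-a)$ implies $K\le2d/\zeta$. Adding the last display to (25) gives
$$\frac{2\,\Omega^\star(\varepsilon)}\varepsilon\ge\log\frac{7d}{96e\,\zeta}-\frac1e\ge\log K-\log\frac{192e}7-\frac1e\ge\log K-5 .$$
This proves (26) and Theorem 5. $\square$

## E Scope and limitations

The results sharpen the converse in (1). We do not improve the general achievability bound $\sqrt{1-e^{-\Delta}}$, apart from the elementary estimate in Corollary 2. The proof of Theorem 1 uses depolarization toward $\mathbb I/d$, and we make no claim for other forward paths.

Theorem 1 is exactly optimal as a function of $(m,s,\varepsilon^\star)$, and our extremal ensembles approach the bound as $d\to\infty$ with $b=0$. When the dimension and both endpoints are also fixed, we determine the optimal modulus to the accuracy stated in Theorem 5, whose numerical constants are not optimized.
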